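# How Many Guesses Does Top-$k$ Classification Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that a linear classifier always ranks the true label among its top $k$, with margin $\gamma$. The top-$L$ multiclass SVM then succeeds in polynomial time with $L=O(k/\gamma)$ guesses. We show that lists of polynomial length in $1/\gamma$ are unavoidable when the exponent of the running time may not depend on $k$. This holds unconditionally for statistical query algorithms, and for all algorithms if continuous LWE is exponentially hard. For large $k$ and small $\gamma$, with $\gamma^{-\Theta(1/(\sqrt k\log k))}$ classes, it costs $\gamma^{-\Omega(\sqrt k/\log k)}$ to exclude even one label noticeably better than at random.

For a fixed kernel and a convex Lipschitz loss, we determine the trade-off between list size and predictor norm. Let $R=k/(\gamma L)$. With $L\ge10k$ guesses and $m$ classes, norm $m^{O(k)}e^{O(k\log^2(R+2))}$ suffices. Every such method needs norm $e^{\Omega(k\log^2R)}$ to reach small surrogate risk, provided that $k\ge2$, $R\ge Ck^5$, $m\ge2L$ and the dimension is large.

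## 1 Introduction

When classes overlap, a good classifier may be unable to rank the correct label first and yet always rank it near the top. Lapin, Hein and Schiele [13] formalized this with a top-$k$ margin loss. That loss is nonconvex, so they set it aside as intractable and minimized a convex upper bound. On data where the nonconvex loss is zero, their method is guaranteed to work with about $k/\gamma$ guesses, although $k$ would do.

Is the factor $1/\gamma$ an artifact of one relaxation? Could a better loss, a kernel or a deep network manage with $10k$ guesses, or with $2^k$?

Our first result, Theorem 1, rules this out in polynomial time, whatever form the predictor takes. For every large exponent $c$ there is a constant $k=O(c^2\log^2c)$ for which time $\gamma^{-c}$ does not suffice, even with $\gamma^{-\Omega(1/(c\log^2c))}$ guesses. On the hard data the best linear classifier has zero top-$k$ error and almost zero top-1 error, while the learner does essentially no better than a random list. The theorem is unconditional for statistical queries. For general algorithms it assumes exponential hardness of continuous LWE.

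We then turn to the family to which the top-$k$ SVM belongs: a fixed kernel combined with a convex Lipschitz loss. Theorem 2 gives a convex method for every $L\ge10k$, built from sums over matchings of the labels. Theorem 3 shows that its norm is optimal up to a constant in the exponent and a factor $m^{O(k)}$, in the range stated in the abstract. For fixed $k\ge2$ and $2L\le m\le\mathrm{poly}(1/\gamma)$, polynomial norm is therefore possible exactly when
$$L\ \ge\ \gamma^{-1}e^{-O(\sqrt{\log(1/\gamma)})}.$$
Whether a polynomial time algorithm exists for each fixed $k$, with an exponent depending on $k$, remains open (see §6).

## 2 Top-$k$ Separable Data

Inputs lie in the unit ball of $\mathbb R^d$ and labels lie in $[m]$. A linear classifier $W$ has scores $s_j=\langle w_j,x\rangle$ with $\|w_j\|\le1$. Let $0<\gamma\le1$. Logarithms are natural.

**Definition 1.** A *rival* of an example $(x,y)$ is a label $j\ne y$ with $s_j>s_y-\gamma$. A distribution or sequence of examples is *$(k,\gamma)$-separable* if, for some $W$, every example has at most $k-1$ rivals.

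Equivalently, $W/\gamma$ has zero loss $\psi_k$ in the notation of [13]. An *$L$-list predictor* maps $x$ to at most $L<m$ labels, and errs if $y$ is not among them. A random list has error $1-L/m$. Throughout,
$$R=\frac{k}{\gamma L}.$$

### 2.1 The Top-$L$ Support Vector Machine

The top-$L$ hinge loss is the positive part of the mean of the $L$ largest numbers $\mathbb 1[j\neq y]+s_j-s_y$.

**Proposition 1.** *If $L\ge7k/\gamma$, then $2W/\gamma$ has zero top-$L$ hinge loss on $(k,\gamma)$-separable data.*

*Proof.* Let $A$ consist of $L-1$ or $L$ wrong labels. Then $|A|\ge6k/\gamma$, so
$$\sum_{j\in A}(s_j-s_y)\le3k-\gamma|A|\le-\gamma|A|/2.\qquad\square$$

Thus $R$ measures how much shorter we want the list to be than what linear convex optimization provides.

### 2.2 Relation to Surrogate Losses and to Learning Halfspaces

Yang and Koyejo [20] asked which surrogates recover a top-$k$ separator, and showed that cross entropy does not. Finocchiaro et al. [10] constructed a consistent polyhedral surrogate for unrestricted score functions. Charikar and Pabbaraju [5] characterized list learnability without regard to computation. The list Perceptron of [14] assumes that the true label is ranked first.

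For $L=k$, the problem contains learning an intersection of $k$ halfspaces, for which Tiegel [19] proved statistical query and lattice-based lower bounds. That reduction has only $k+1$ classes, so one extra guess defeats it.

In §3 we read a periodic signal with a low-degree polynomial that fails only in the tails. This device comes from hardness proofs for halfspaces [6, 8, 12, 18, 19]. What we add is an arrangement in which failures can only promote wrong labels, and do so independently across classes. This gives exact separability with constant $k$ and polynomially many classes.

Section 4 uses Newman's approximation of the sign function [15], as in [1, 11], and the kernel of [16]. The closest precedents for §5 are the kernel lower bound for agnostic halfspaces [7] and the degree, correlational query and sign-rank bounds for two halfspaces [17, 9, 4]. Passing from polynomials to arbitrary kernels by symmetrization is standard; see [7]. The matching construction and the moment construction with the joint dependence on $k$ and $L$ are, to our knowledge, new.

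## 3 Hardness for Long Lists

A *statistical query* of tolerance $\tau$ is a function of $(x,y)$ with values in $[-1,1]$. It is answered with its expectation up to an adversarial error $\tau$.

For general algorithms we use continuous LWE [3]. Let $u$ be a uniformly random secret unit vector in $\mathbb R^n$. A sample is $(g,z)$, where
$$g\sim N\big(0,\tfrac1{2\pi}I_n\big),\qquad e\sim N\big(0,\tfrac1{2\pi n^2}\big),\qquad z=2\sqrt n\,\langle u,g\rangle+e \bmod 1 .$$

**Assumption 1.** There is $\theta\in(0,1]$ such that, for all large $n$, no nonuniform randomized algorithm of time $2^{\theta n}$ distinguishes these samples, with advantage $1/3$, from samples in which $z$ is uniform and independent of $g$.

Bruna et al. [3] give a quantum reduction from worst-case lattice problems to this problem, and [19] works in the same exponential regime. We count arithmetic operations on real numbers. The margin in Lemma 1 leaves room for rounding the examples.

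### 3.1 Two Sources of Hidden Bits

A *source* has a secret vector $v\in\mathbb R^{n+1}$ with $\|v\|\le4n$. Given a bit $b$, it emits a random $\xi\in\mathbb R^{n+1}$. We require two properties of $h=\langle v,\xi\rangle$.

- **(S1)** Except with probability $2^{1-n}$, we have $\|\xi\|\le1$ and $h$ is within $1/8$ of $\mathbb Z+b/2$.
- **(S2)** For $a\ge2$, $\Pr(|h|>a)\le4e^{-a^2/(8n)}$.

**Parity source.** Fix a nonzero $u\in\{0,1\}^n$ of weight $|u|$. Draw $z\in\{0,1\}^n$ uniformly subject to $\langle u,z\rangle\equiv b \pmod 2$. Put
$$\xi=(z/\sqrt n,\,1)/\sqrt2,\qquad h=\langle u,z\rangle/2-\lfloor|u|/4\rfloor .$$
Here $\|v\|\le n$, and the event in (S1) always holds. The parity condition has probability $1/2$, so Hoeffding's inequality gives (S2).

**Lattice source.** Take a continuous LWE sample and set $z'=z+b/2 \bmod 1\in[0,1)$. Put
$$\xi=(g/\sqrt n,\,z')/\sqrt2,\qquad v=\sqrt2\,(2nu,\,-1).$$
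Then $h=2\sqrt n\langle u,g\rangle-z'\equiv-e-b/2\pmod 1$. For large $n$, the events $\|g\|>\sqrt n$ and $|e|>1/8$ each have probability at most $2^{-n}$, which gives (S1). Also $h$ is within $1$ of a centered Gaussian of variance at most $n$, which gives (S2).

### 3.2 From Hidden Bits to Top-$k$ Data

Take one source for each class. Draw $y$ uniformly from $[m]$, and let source $j$ independently emit $\xi_j$ for the bit $\mathbb 1[j=y]$. For an integer $a$, put $D=4a+2$ and
$$x=\frac1{\sqrt m}\big(\varphi(\xi_1),\dots,\varphi(\xi_m)\big),\qquad \varphi(\xi)=\frac{(1,\xi,\dots,\xi^{\otimes D})}{\sqrt{D+1}}. \tag{1}$$
We write $\varphi$ in orthonormal coordinates for symmetric tensors, so $d=m\binom{n+1+D}{D}$.

**Lemma 1.** *Let $C$ be a large constant, let $\rho\ge C$ be an integer, and let $2\le m\le\gamma^{-1/(C\rho\log\rho)}$. Put*
$$a=\Big\lfloor\frac{\log(1/\gamma)}{20\log(40\rho)}\Big\rfloor,\qquad n=\rho a .$$
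*Then $d\le1/\gamma$. For all secrets, after conditioning on an event of probability at least $1-e^{-n/17}$, the distribution (1) is $(\rho^2,2\gamma)$-separable by a classifier of top-1 error at most $1/m$.*

*Proof.* Consider the polynomial of degree $D$
$$p(h)=\prod_{i=-a}^{a}\Big((h-i)^2-\frac1{16}\Big).$$
If $|h|\le a$ and $h$ is within $1/8$ of an integer, exactly one factor is negative, so $p(h)<0$.

Now let $h$ be within $1/8$ of $\mathbb Z+1/2$, with no restriction on its size. Each factor is at least $\frac59(h-i)^2$, and the $j$-th smallest distance $|h-i|$ is at least $j/4$. Hence
$$p(h)\ge\Big(\frac59\Big)^{2a+1}\Big(\frac{(2a+1)!}{4^{2a+1}}\Big)^2\ge(a/8)^D .$$

The roots of $p$ have modulus at most $n$, so its coefficients satisfy $\sum_i|p_i|(4n)^i\le(5n)^D$. Therefore $p(\langle v,\xi\rangle)$ is a linear function of $\varphi(\xi)$ of norm at most $\sqrt{D+1}\,(5n)^D$. So there is $w_j$ of norm at most one, supported on block $j$, with
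$$s_j=\frac{p(h_j)}{\sqrt{m(D+1)}\,(5n)^D}.$$

Since $D\le6a$, both $(40\rho)^D$ and $D+1$ are at most $\gamma^{-0.3}$. Also $m\le\gamma^{-0.1}$. Thus $d\le m(e\rho)^D\le1/\gamma$. When the event in (S1) holds for all blocks, we have $\|x\|\le1$ and
$$s_y\ge\frac{(40\rho)^{-D}}{\sqrt{m(D+1)}}\ge\sqrt\gamma\ge2\gamma .$$
In that case a wrong label $j$ can be a rival only if $|h_j|>a$.

Given $y$, these tail events are independent, each of probability at most $\eta=4e^{-a/(8\rho)}$. The bound on $m$ gives $a\ge16\rho\log(4m)$, and hence
$$m\eta\le e^{-a/(16\rho)}\le\frac1{4m}.$$
The probability that at least $\rho^2$ tail events occur is at most $(m\eta)^{\rho^2}\le e^{-n/16}$.

Condition on (S1) for all blocks and on fewer than $\rho^2$ tail events. This discards probability at most $m2^{1-n}+e^{-n/16}\le e^{-n/17}$. The conditional probability of having any rival is at most $2m\eta\le1/m$. $\square$

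Say that a learner has *advantage* $\varepsilon$ if, with probability at least $2/3$, it outputs an $L$-list predictor of error at most $1-L/m-\varepsilon$.

**Theorem 1.** *There is a constant $C$ with the following property. Let $\rho\ge C$ be an integer, and let*
$$k\ge\rho^2,\qquad 1\le L<m\le\gamma^{-1/(C\rho\log\rho)},\qquad T=\gamma^{-\rho/(C\log\rho)} .$$
*Consider the $(k,\gamma)$-separable distributions with $m$ classes in dimension at most $1/\gamma$.*

1. *No learner making at most $T$ statistical queries of tolerance $1/T$ has advantage $1/T$ on all of them.*
2. *Under Assumption 1, with $C$ depending on $\theta$, no learner has advantage $1/T$ on all of them if both training and prediction take time at most $T$.*

*Both statements remain true if the separating classifier is promised to have top-1 error at most $1/m$.*

*Proof.* Use the parameters of Lemma 1. Since $n\ge\rho\log(1/\gamma)/(80\log\rho)$, a large $C$ makes $n$ large and ensures
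$$T,\ m,\ 1/\gamma\ \le\ e^{\theta n/100}.$$
For part 1, take $\theta=1$.

*Part 1.* Use parity sources with independent uniform nonzero secrets $u_1,\dots,u_m$. Let the *null distribution* be (1) with $y,z_1,\dots,z_m$ independent and uniform. Given $y$, the unconditioned source distribution has density $\prod_j(1\pm\chi_{u_j}(z_j))$ relative to the null, where $\chi_u(z)=(-1)^{\langle u,z\rangle}$.

Fix a query and a value of $y$, and insert these factors one at a time. Factor $j$ changes the expectation by $\pm\mathbb E[\chi_{u_j}(z_j)f(z_j)]$, where $|f|\le1$ and $f$ does not depend on $u_j$. By Parseval's identity, this change has mean square at most $1/(2^n-1)$. The total change therefore has mean absolute value at most $2m2^{-n/2}$. It exceeds $1/(4T)$ with probability at most $8mT2^{-n/2}$ over the secrets.

Fix the learner's coins and answer its queries according to the null. Treat the error of its final predictor as one more query. With probability at least $0.9$ over the secrets, all these expectations change by at most $1/(4T)$. The conditioning in Lemma 1 changes them by at most another $2e^{-n/17}\le1/(4T)$.

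In that case all answers are valid. The null error is at least $1-L/m$, so the true error exceeds $1-L/m-1/T$. Averaging over the coins yields fixed secrets on which the learner fails with probability at least $0.9$.

*Part 2.* Given samples as in Assumption 1, build examples (1) with the lattice source, using $m$ fresh samples for each example. Replace $x$ by $0$ if $\|x\|>1$. None of this requires the secret.

Run the learner, enforcing its limits on time and list size, and test its predictor on $O(T^2)$ further examples. Accept if the empirical error is at most $1-L/m-1/(2T)$.

If $z$ is uniform, then $x$ is independent of $y$, and we accept with probability at most $0.1$. For continuous LWE samples, all the examples together are within total variation $O(T^2)e^{-n/17}$ of a sample from the distribution of Lemma 1. We then accept with probability at least $1/2$. The running time is $O(T^3)+T^2\,\mathrm{poly}(n)/\gamma\le2^{\theta n}$, contradicting Assumption 1. $\square$

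Taking $\rho=\lfloor\sqrt k\rfloor$ gives the bound in the abstract. Taking $\rho=\Theta(c\log c)$, the largest permitted $m$, and $\varepsilon=1/(2m)$ gives the following.

**Corollary 1.** *Under Assumption 1, suppose that a learner reaches error $\varepsilon$ on separable data in time $(md/(\gamma\varepsilon))^c$, where $c\ge2$. Then for some $k=O(c^2\log^2c)$ and all small $\gamma$, it needs $\gamma^{-\Omega(1/(c\log^2c))}$ guesses in the worst case. The same holds unconditionally for statistical query learners whose number of queries and inverse tolerance obey this bound.*

## 4 A Convex Method for Short Lists

In this section $L\ge10k$, and we write $\bar R=R+2$.

The top-$L$ hinge loss compares $y$ with an average of $L$ other labels, and one rival with a large score can spoil that average. We instead compare $y$ with its partner in a weighted random matching. A rival has only one partner, and the weights will make it unlikely to be $y$.

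### 4.1 Polynomials from Matchings

**Lemma 2.** *Let $K=L/(60k)$. There are an even polynomial $q$ and an odd polynomial $g$, with nonnegative coefficients and degree $O(\log\bar R)$, such that $q(0)=1$ and*
$$g\ge q\ \text{ on }[\gamma/2,1],\qquad |g|\le\tfrac32(q+K)\ \text{ on }\mathbb R,\qquad q(1),\,g(1)\le Le^{O(\log^2\bar R)} .$$

*Proof.* Let $n\ge0$ be minimal with $2^n\ge240R$. Let $E$ and $F$ be the even and odd parts of
$$N(t)=\prod_{i=0}^n(1+2^it)^2 .$$
Put $q=1+K(E-1)$ and $g=\frac32KF$. Since $N\ge0$, we have $|F|\le E$, which gives the second inequality. The third follows from $N(1)\le2^{(n+1)(n+2)}$.

If $2^{-n}\le t\le1$, some $2^it$ lies in $[1,2]$. Then $N(-t)\le N(t)/9$ and $F\ge\frac45E$. If $0\le t<2^{-n}$, then $N(-t)\le1$ and $F\ge E-1$. Finally, for $t\ge\gamma/2$ we have $KF\ge K2^{n+1}t\ge4$. Hence $q\le\frac14KF+\frac54KF=g$ on $[\gamma/2,1]$. $\square$

Put $t_{ij}=(s_i-s_j)/2$ and $r=8k+2$. For a set $U$ of $r$ labels and $y\in U$, define
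$$f_{U,y}=\sum_{\mathcal M}g(t_{y,\mathcal M(y)})\prod_{\{i,j\}\in\mathcal M,\ y\notin\{i,j\}}q(t_{ij}).$$
The sum is over the perfect matchings $\mathcal M$ of $U$, and $\mathcal M(y)$ is the partner of $y$. Since $g$ is odd, $\sum_{y\in U}f_{U,y}=0$.

**Lemma 3.** *If $y$ has at most $k-1$ rivals and $A\ni y$ has $L+1$ elements, then $\sum_{y\in U\subseteq A}f_{U,y}\ge1/4$.*

*Proof.* Give a matching the weight $\prod q(t_{ij})$ over its edges. Let $Z_j$ be the total weight of the matchings with $4k$ edges in $A\setminus\{y,j\}$. The sum in question equals $\sum_{j\in A\setminus\{y\}}g(t_{yj})Z_j$.

Call $j\in A$ *low* if $s_j\le s_y-\gamma$. The low labels contribute at least
$$G=\sum_{j\text{ low}}q(t_{yj})Z_j\ge1 .$$
Only labels $u$ with $s_u>s_y$ contribute negatively. Fix such a $u$ and a matching counted in $Z_u$.

This matching leaves at least $L-9k\ge L/10$ low labels free. Matching $y$ to any one of them gives a term of $G$ of no smaller weight. Hence $Z_u\le10G/L$.

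The matching also has at least $3k$ edges $\{i,j\}$ with both ends low. Order the ends so that $s_i\ge s_j$, and replace the edges $\{y,u\},\{i,j\}$ by $\{y,j\},\{u,i\}$. Since $s_u>s_y>s_i\ge s_j$ and $q$ increases with $|t|$,
$$q(t_{yj})\,q(t_{ui})\ge q(t_{ij})\,q(t_{yu}).$$
The result is a term of $G$. For fixed $u$ the replacement is injective, because $j$ and $i$ are the new partners of $y$ and $u$. Hence $q(t_{yu})Z_u\le G/(3k)$.

By Lemma 2, the negative terms have total magnitude at most
$$k\cdot\frac32\Big(\frac1{3k}+\frac{10K}L\Big)G=\frac34G.\qquad\square$$

### 4.2 Loss Function and Training

Let $\mathcal H$ be the function space of the kernel
$$\mathcal K(x,x')=\frac1{2-\langle x,x'\rangle}=\sum_{i\ge0}2^{-i-1}\langle x,x'\rangle^i .$$
A model $V$ consists of functions $v_{U,y}\in\mathcal H$ with $\sum_{y\in U}v_{U,y}=0$ for each $U$. For $|A|=L+1$ and $y\in A$, put
$$F_V(x,A,y)=\sum_{y\in U\subseteq A}v_{U,y}(x).$$
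These scores sum to zero over $A$. Our convex loss is
$$\max_{A\ni y}\,\big[1-F_V(x,A,y)\big]_+ . \tag{2}$$
With pairs in place of $r$-sets and $v_{\{y,j\},y}=(s_y-s_j)/L$, this would be the top-$L$ hinge loss taken over the wrong labels.

**Prediction.** Start with the list $\{1,\dots,L\}$. Insert the other labels one at a time. After each insertion, delete a label of least score in the current set $A$. A deleted label has score at most zero, so (2) bounds the error from above.

**Update.** Write $F_V(x,A,y)=\langle V,\Psi(x,A,y)\rangle$, with $\Psi$ in the space of models. Start from $V=0$. Whenever the true label $y$ was deleted from a set $A$, add $\Psi(x,A,y)$ to $V$. Neither the maximum in (2) nor the sets $U$ have to be enumerated, because
$$\langle\Psi(x,A,y),\Psi(x',A',y')\rangle=\mathcal K(x,x')\Big(\mathbb 1[y=y']-\frac1r\Big)\,\#\{U\subseteq A\cap A':y,y'\in U\},$$
and the last factor is zero or a binomial coefficient.

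**Theorem 2.** *Let $10k\le L<m$. On $(k,\gamma)$-separable data, some model of norm $m^{O(k)}e^{O(k\log^2\bar R)}$ has zero loss (2). The algorithm makes at most $m^{O(k)}e^{O(k\log^2\bar R)}$ mistakes. Its time per example is polynomial in this bound and in $d$.*

*Proof.* Each $t_{ij}$ is a linear function of $x$ of norm at most one. A product of $i$ such functions has $\mathcal H$-norm at most $2^{(i+1)/2}$.

As a polynomial in the $t_{ij}$, each $f_{U,y}$ has degree $O(k\log\bar R)$ and absolute coefficient sum $m^{O(k)}e^{O(k\log^2\bar R)}$. There are at most $m^r$ pairs $(U,y)$. Thus $V^*=(4f_{U,y})$ has the stated norm, and by Lemma 3 it has zero loss.

Each update increases $\langle V,V^*\rangle$ by at least one. It increases $\|V\|^2$ by at most $\|\Psi\|^2\le m^r$, since $\langle V,\Psi\rangle\le0$. So there are at most $m^r\|V^*\|^2$ updates. $\square$

The usual online-to-batch conversion gives a learner for distributions. When $k$ is polylogarithmic and $m,d$ are polynomial in $1/\gamma$, it runs in quasi-polynomial time. For such $k$ and $L\ge10k$, Theorem 1 therefore cannot be strengthened beyond a quasi-polynomial bound.

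## 5 Optimality among Kernel Methods

**Definition 2.** A *kernel method* with $L$ guesses consists of:

- a map $\Phi$ from inputs to the unit ball of a Hilbert space;
- a normed space $\mathcal E$, with a list of at most $L$ labels for each $a\in\mathcal E$;
- convex 1-Lipschitz losses satisfying $\ell(a,y)\ge\mathbb 1[y\notin\mathrm{list}(a)]$.

These may depend on $k,\gamma,L,m,d$, but not on the distribution. A *predictor of norm $B$* is a map $x\mapsto a_0+V\Phi(x)$, where $a_0$ is arbitrary and $V$ has operator norm at most $B$.

Other Lipschitz constants are absorbed into $B$. The top-$L$ SVM with any bounded kernel is of this form. So is the method of §4, whose Lipschitz constant is at most $m^{r/2}$.

We will construct separable data whose class means nearly coincide in feature space. The first step is a distribution of scores whose moments conceal the true label.

### 5.1 Scores with Nearly Symmetric Moments

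**Lemma 4.** *There is an absolute constant $C_0\ge1$ with the following property. Let $M>k\ge2$, let $S\ge6$ be even, and put $\kappa=k-1$ and $\delta=e^{-\kappa S^2/2}$. There are a finitely supported distribution $\mu$ on $\mathbb R^M$ and a number $\gamma_0\ge e^{-C_0S}/(k^3M)$ such that:*

1. *On the support, $\|s\|_1\le e^{-S}$, $s_1\ge\gamma_0$, and all but at most $\kappa$ of the other coordinates are at most $-\gamma_0$.*
2. *If $f$ is a product of any number of linear forms with coefficients $\pm1$, and $\tau$ permutes the coordinates, then $|\mu(f)-\mu(f\circ\tau)|\le2\delta$.*

*Proof.* Let $D=\kappa S/2$ and let $c>0$ be a small absolute constant. Constants in $O(\cdot)$ do not depend on $c$. For signed measures, $\nu\equiv_n\nu'$ means agreement on all polynomials of total degree at most $n$. Inequalities between measures are pointwise.

**Nodes and weights.** Put $a_0=c$, $b_0=c/M$, and $a_i=b_i=c(i/S)^2$ for $1\le i\le S$. Define the nodes
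$$t_{S+p}=p^2/D^2\quad(1\le p\le D),\qquad t_i=a_ib_i\,t_{i+1}\quad(0\le i\le S).$$
Call the nodes of index above $S$ *upper*. With $\bar\jmath=\min(j,S+1)$, let
$$\omega_j=\prod_{l<\bar\jmath}\frac{t_l}{t_j},\qquad \pi_j=\omega_j\prod_{l<\bar\jmath}a_l^{-1}.$$
Then $\pi_0=1$ and $\pi_{i+1}/\pi_i=a_i^{\,i}b_i^{\,i+1}$ for $i\le S$. Therefore
$$\pi_i\le c^{\,i^2}/M\quad(1\le i\le S+1),\qquad \pi_{S+p}=\pi_{S+1}\,p^{-2S-2}. \tag{3}$$
Since $S!\ge(S/e)^S$, we also have
$$t_0\ge c^{2S+2}e^{-4S}/(MD^2). \tag{4}$$

**Interpolation.** Let $\Lambda_j$ be the Lagrange basis polynomials for all the nodes, so that
$$\Lambda_j(-t_i)=\prod_{l\ne j}\frac{t_l+t_i}{t_l-t_j}.$$
For $i\le S$, we claim that
$$\frac{\pi_i}{\pi_j}\Lambda_j(-t_i)=\begin{cases}(-1)^i+O(c),&j=i,\\ O(a_i\cdots a_{\bar\jmath-1}),&j>i,\\ O(b_j\cdots b_{i-1}),&j<i.\end{cases} \tag{5}$$

Consecutive nodes up to $t_{S+1}$ have ratio at most $c^2$, and $\sum_pt_S/t_{S+p}\le2c^2$. So, in absolute value, we may replace every sum or difference of two distinct nodes that are not both upper by the larger node. This changes the whole product by a factor $1+O(c)$.

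For $j=i$ this leaves $1$, and exactly $i$ factors are negative. For $j<i$ it leaves $2\omega_jt_j/(\omega_it_i)$. For $j>i$ it leaves $2\omega_j/\omega_i$, multiplied, when $j=S+p$, by
$$\prod_{p'\ne p}\frac{p'^2}{|p'^2-p^2|}=\frac{2(D!)^2}{(D-p)!\,(D+p)!}\le2 .$$
Multiplying by $\pi_i/\pi_j$ proves (5).

The same calculation proves (5) for the Lagrange basis $\lambda_j$ of $t_0,\dots,t_S$ alone. For $i=S+p$ it gives $|\lambda_j(-t_i)|=O(\omega_jt_j/(\omega_it_i))$, that is,
$$\frac{\pi_i}{\pi_j}\lambda_j(-t_i)=O(b_j\cdots b_S/p^2). \tag{6}$$

**Measures on the line.** Each of the following measures gives mass $\pi_i$ to its atoms $\pm t_i$:

- $\pi$ has atoms at all $t_i$;
- $\alpha$ has atoms at $-t_i$ for even $i\le S$;
- $\beta_+$ has atoms at $t_i$ for odd $i<S$, and at all upper nodes;
- $\beta_-$ has atoms at $-t_i$ for odd $i<S$.

Put $\beta=\beta_++\beta_-/2$.

Use $\Lambda_j$ to interpolate the negative atoms on the positive nodes. This gives $\alpha'\equiv_D\alpha$ and $\beta'\equiv_D\beta$. By (5), the densities of $(\alpha',\beta')$ relative to $\pi$ are, up to $O(c)$, equal to $(1,0)$ at even indices up to $S$, to $(0,\frac12)$ at odd indices below $S$, and to $(0,1)$ at upper nodes. Hence
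$$\pi/3\le\alpha'+\beta'\le2\pi,\qquad-\pi\le\alpha'\le2\pi. \tag{7}$$

Next use $\lambda_j$ to interpolate $\beta_+$ on $-t_0,\dots,-t_S$. By (5) and (6), the result at odd indices is $-(1+O(c))\beta_-$. Move this part to the other side, and call the part at even indices $\sigma$. We obtain a measure $\tilde\beta$ with
$$\tilde\beta\equiv_S\sigma,\qquad\beta\le\tilde\beta\le3\beta,\qquad|\sigma(\{-t_j\})|\le\varepsilon_j\pi_j, \tag{8}$$
where $\varepsilon_0=O(c/M)$ and $\varepsilon_j=O(a_{j-1}+b_j)=O(cj^2/S^2)$ for even $j\ge2$.

**Measures on the product.** On coordinates $2,\dots,M$, write $\beta^I\alpha^{I^c}$ for the product measure with $\beta$ on $I$ and $\alpha$ elsewhere. Put
$$Q=\sum_{|I|<\kappa}\beta^I\alpha^{I^c},\qquad Q_\kappa=\sum_{|I|=\kappa}\beta^I\alpha^{I^c},\qquad\tilde Q=\sum_{|I|=\kappa}\tilde\beta^I\alpha^{I^c},$$
$$Q^*=\sum_{|I|=\kappa}\ \sum_{H\subseteq I,\ |H|<\kappa/2}(\tilde\beta-\sigma)^H\,\sigma^{I\setminus H}\,\alpha^{I^c}.$$
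Without the restriction on $|H|$, the last sum would equal $\tilde Q$. If $|H|\ge\kappa/2$, a monomial of degree at most $D$ has exponent at most $S$ in some coordinate of $H$. By (8) the omitted terms vanish on it. Thus $Q^*\equiv_D\tilde Q$.

Define a signed measure on $\mathbb R^M$ by
$$P=(\alpha'+\beta')\otimes Q+\alpha'\otimes Q_\kappa+\pi\otimes(\tilde Q-Q^*).$$
Then
$$P\equiv_D(\alpha+\beta)\otimes Q+\alpha\otimes Q_\kappa=\sum_{I\subseteq[M],\ |I|\le\kappa}\beta^I\alpha^{I^c}, \tag{9}$$
which is invariant under all permutations of the coordinates. On the support of $P$, the first coordinate is at least $t_0$, and all but at most $\kappa$ of the others are at most $-t_0$.

**Positivity.** At a given point, consider the coordinates equal to some $-t_j$ with $j$ even. Let $J$ be the sum of their values $j^2$, and let $E$ be the sum of their values $\varepsilon_j$. Then $E=O(c)(1+J/S^2)$.

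Expand $(\tilde\beta-\sigma)^H$ in $Q^*$. For $U\subseteq I$, the term $\tilde\beta^U\sigma^{I\setminus U}\alpha^{I^c}$ occurs at most $2^\kappa$ times, and only if $|U|<\kappa/2$. The point determines $U$, since $\alpha$ and $\beta$ have disjoint supports. Summing over $I\supseteq U$ gives an elementary symmetric polynomial in the $\varepsilon_j$ of degree $n=\kappa-|U|$, which is at most $E^n/n!$. Thus
$$|Q^*|\le6^\kappa\Big(\max_{n>\kappa/2}\frac{E^n}{n!}\Big)\,Q. \tag{10}$$

Call the point *good* if $J\le\kappa S^2$. For small $c$, a good point has $E\le\kappa/1000$. Using $E^n/n!\le(eE/n)^n\le180^{-n}$ in (10) gives $|Q^*|\le Q/30$.

By (7) and $\tilde Q\ge Q_\kappa$, it follows that $P\ge\frac14\,\pi\otimes Q\ge0$ at good points. In particular, the point $(t_0,-t_0,\dots,-t_0)$ has mass at least $1/4$.

Rescale all coordinates by $\zeta=e^{-S}/(3\kappa S^2)$, and let $\mu$ be the normalized restriction of $P$ to the good points. Since $Mt_0\le1$, every point of $P$ now has $\|s\|_1\le\zeta(1+k+J)$. Property 1 follows with $\gamma_0=\zeta t_0$, by (4).

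**The discarded points.** If $f$ has more than $D$ factors, then $|f|$ and $|f\circ\tau|$ are at most $e^{-SD}=\delta$ on the support of $\mu$. This gives property 2.

Suppose that $f$ has at most $D$ factors. At a point that is not good,
$$|f|,\,|f\circ\tau|\le\Big(\frac{J}{\kappa S^2}\Big)^D\le e^J,\qquad|P|\le2\cdot6^\kappa e^{J}\ \pi\otimes(\alpha+\beta)^{\otimes(M-1)} .$$
The second bound uses (7), (8), (10) and $E\le J$. By (3), for small $c$, the measure $\pi$ has mass at most $2$ and
$$\sum_{j\le S\text{ even}}e^{3j^2}\pi_j+\beta(\mathbb R)\le1+1/M .$$
At these points $e^{2J}\le e^{3J-\kappa S^2}$. They therefore contribute at most $12\cdot6^\kappa e^{-\kappa S^2}$ in absolute value to each of $P(f)$ and $P(f\circ\tau)$.

By (9), $P(f)=P(f\circ\tau)$. Hence
$$|\mu(f)-\mu(f\circ\tau)|\le96\cdot6^\kappa e^{-\kappa S^2}\le\delta.\qquad\square$$

### 5.2 From Moments to Arbitrary Kernels

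**Theorem 3.** *There are absolute constants $c,C>0$ with the following property. Let $L\ge k\ge2$, $m\ge2L$, $d\ge\gamma^{-3}$ and $R\ge Ck^5$. For every kernel method with $L$ guesses, there is a $(k,\gamma)$-separable distribution on which every predictor of norm $B$ has surrogate risk at least*
$$\tfrac12-Be^{-ck\log^2R}.$$
*Moreover, no such predictor improves on the infimum of the surrogate risk over constant predictors by more than $Be^{-ck\log^2R}$. Every constant predictor has error at least $1/2$.*

*Proof.* Apply Lemma 4 with $M=2L$ and the largest even $S$ satisfying $e^{C_0S}\le R/(4k^4)$. For large $C$ we have $6\le S\le\log R$, $S=\Omega(\log R)$ and $\gamma_0\ge2\gamma$. The hypotheses also give $R\le1/\gamma$, $k\le\gamma^{-1/5}$ and $M\le1/\gamma$.

By padding with zeros, we may assume that $d$ is a power of two with $d\ge\gamma^{-3}/2$. Choose orthogonal vectors $h_1,\dots,h_M\in\{\pm1\}^d$, and generate an example as follows.

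1. Draw $y$ uniformly from $[M]$. Draw $s$ from $\mu$, and swap its coordinates $1$ and $y$.
2. Draw $z\in\{\pm1\}^d$ with independent coordinates and mean $\sum_js_jh_j$. This is possible because $\|s\|_1\le1$.
3. For a secret $u\in\{\pm1\}^d$, put $x=u\odot z/\sqrt d$, where $\odot$ is the coordinatewise product.

Let $w_j=u\odot h_j/\sqrt d$ for $j\le M$, and $w_j=0$ otherwise. By Hoeffding's inequality, $|\langle w_j,x\rangle-s_j|\le\gamma$ for all $j\le M$, except with probability
$$2Me^{-1/(4\gamma)}\le\delta .$$
The last inequality holds because $\kappa S^2\le\gamma^{-1/5}\log^2(1/\gamma)$ and $\gamma\le1/C$.

Condition each class on this event, which does not involve $u$. The true label now has score at least $\gamma$, and all but at most $k-1$ other labels have score at most zero. So the data are $(k,\gamma)$-separable.

For $I\subseteq[d]$, write $z_I=\prod_{i\in I}z_i$. Before the conditioning, $\mathbb E[z_I\mid s]$ is a product of linear forms in $s$ with coefficients $\pm1$. Conditioning changes each class expectation by at most $2\delta$. Lemma 4 therefore gives
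$$\big|\mathbb E[z_I\mid y]-\mathbb E[z_I\mid1]\big|\le6\delta .$$

Let $\bar\Phi_y=\mathbb E[\Phi(x)\mid y]$, and expand $\Phi(z/\sqrt d)=\sum_I\hat\Phi_Iz_I$. For uniform $u$, Parseval's identity yields
$$\mathbb E_u\|\bar\Phi_y-\bar\Phi_1\|^2\le36\delta^2\sum_I\|\hat\Phi_I\|^2\le36\delta^2 .$$
Fix $u$ with $\frac1M\sum_y\|\bar\Phi_y-\bar\Phi_1\|\le6\delta$. By Jensen's inequality and the Lipschitz property,
$$\mathbb E\,\ell(a_0+V\Phi(x),y)\ge\frac1M\sum_y\ell(a_0+V\bar\Phi_y,y)\ge\frac1M\sum_y\ell(a_0+V\bar\Phi_1,y)-6B\delta .$$
The last average is the risk of a constant predictor. Its list misses at least half of the $M$ labels, so this risk is at least $1/2$. Finally, $6\delta\le e^{-ck\log^2R}$. $\square$

**Corollary 2.** *Let $B^*$ be the infimum of the norms with which some kernel method reaches surrogate risk $1/4$ on every $(k,\gamma)$-separable distribution. Under the hypotheses of Theorem 3, with $L\ge10k$,*
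$$\Omega(k\log^2R)\le\log B^*\le O(k\log^2R+k\log m).$$
*In particular, $\log B^*=\Theta(k\log^2R)$ when $\log m=O(\log^2R)$.*

The single kernel $1/(2-\langle x,x'\rangle)$ attains this order throughout that range.

## 6 Conclusion

On top-$k$ separable data, polynomial time with an exponent independent of $k$ forces lists of polynomial length in $1/\gamma$. We proved this for statistical query algorithms and, under Assumption 1, for all algorithms. For kernel methods we determined the optimal norm jointly in $k$, $L$ and $\gamma$, in the range of Corollary 2.

Two questions remain. First, for general algorithms we exclude lists of size $\gamma^{-\varepsilon}$, where $\varepsilon$ depends on the running time. The threshold $\gamma^{-1+o(1)}$ is established only for kernels chosen independently of the data.

Second, Theorem 1 does not exclude polynomial time for $k=2$. An algorithm with two guesses would learn intersections of two halfspaces with a margin. To see this, add a third class with $w_3=0$, give it the negative examples, and label the positive examples $1$ or $2$ at random. Whether such intersections can be learned in polynomial time is a long-standing open problem.

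## References

[1] R. Beigel, N. Reingold, D. Spielman. PP is closed under intersection. *JCSS*, 1995.

[2] A. Birnbaum, S. Shalev-Shwartz. Learning halfspaces with the zero-one loss: time-accuracy tradeoffs. *NIPS*, 2012. (The kernel upper bound to which [7] is matched.)

[3] J. Bruna, O. Regev, M. J. Song, Y. Tang. Continuous LWE. *STOC*, 2021.

[4] M. Bun, M. Juvekar. UPP$^{\rm cc}$ is not closed under intersection. arXiv:2610.37634, 2026.

[5] M. Charikar, C. Pabbaraju. A characterization of list learnability. *STOC*, 2023.

[6] A. Daniely. Complexity theoretic limitations on learning halfspaces. *STOC*, 2016.

[7] A. Daniely, N. Linial, S. Shalev-Shwartz. The complexity of learning halfspaces using generalized linear methods. *COLT*, 2014.

[8] I. Diakonikolas, D. Kane, P. Manurangsi, L. Ren. Cryptographic hardness of learning halfspaces with Massart noise. *NeurIPS*, 2022.

[9] I. Diakonikolas, M. Ma, L. Ren, C. Tzamos. Learning intersections of two margin halfspaces under factorizable distributions. arXiv:2511.09832, 2025.

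[10] J. Finocchiaro, R. Frongillo, E. Goodwill, A. Thilagar. Consistent polyhedral surrogates for top-$k$ classification and variants. *ICML*, 2022.

[11] A. Klivans, R. Servedio. Learning intersections of halfspaces with a margin. *JCSS*, 2008.

[12] A. Klivans, A. Sherstov. Cryptographic hardness for learning intersections of halfspaces. *JCSS*, 2009.

[13] M. Lapin, M. Hein, B. Schiele. Top-k multiclass SVM. *NIPS*, 2015.

[14] S. Moran, O. Sharon, I. Tsubari, S. Yosebashvili. List online classification. *COLT*, 2023.

[15] D. J. Newman. Rational approximation to $|x|$. *Michigan Math. J.*, 1964.

[16] S. Shalev-Shwartz, O. Shamir, K. Sridharan. Learning kernel-based halfspaces with the 0-1 loss. *SIAM J. Comput.*, 2011.

[17] A. Sherstov. The intersection of two halfspaces has high threshold degree. *SIAM J. Comput.*, 2013.

[18] S. Tiegel. Hardness of agnostically learning halfspaces from worst-case lattice problems. *COLT*, 2023.

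[19] S. Tiegel. Improved hardness results for learning intersections of halfspaces. *COLT*, 2024.

[20] F. Yang, S. Koyejo. On the consistency of top-$k$ surrogate losses. *ICML*, 2020.
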